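\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Lg}{L_{\mathrm{grow}}}
\newcommand{\Lf}{L_{\mathrm{fix}}}

\title{Function-preserving Growth Provably Improves\\ Compute-optimal Scaling Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Function-preserving expansions let a transformer start small and grow while it trains. They were proposed as a way to save compute, and recent experiments suggest that growth may even improve the exponent of the compute-optimal scaling law. Experiments cannot tell whether such an advantage would survive a better fixed-size architecture or optimizer.

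We prove that growth can improve the exponent against every fixed-size one-pass learner. For distillation of a random teacher with fading memory, we determine the optimal loss with and without growth, up to logarithmic factors. On Markov sources, growth has a strictly better exponent unless all token transitions are equally likely. The ratio of the exponents can approach $3/2$, the maximum possible for short examples. For ordinary sampled labels, we prove a limit on every growth schedule for every task. We also construct a task with sampled labels whose optimal loss at compute $C$ is $C^{-1/3}$ with growth and $C^{-3/10}$ without it. In both separations, the optimal rate is attained by an explicit transformer whose MLP is expanded during training and whose zero-initialized weights are trained by SGD.
\end{abstract}

\section{Introduction}

Training a dense model with $N$ parameters on $D$ examples takes compute proportional to $C=ND$. With the best choice of $N$ and $D$, the excess loss of a language model falls as a power of $C$ \citep{kaplan,hoffmann}. A method that improves the constant in this law saves a fixed fraction of the budget. A method that improves the exponent saves a factor that increases without bound.

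Growth is a natural candidate, since a model of size $N_t$ at step $t$ costs only $\sum_tN_t$. \citet{gm} gave six expansions that enlarge a transformer without changing its function. They left open whether training with these expansions reaches the same quality at lower cost. Analyzing one growing run does not settle this, because the fair competitor is the best fixed-size run, with its size, duration, architecture and optimizer all chosen afresh.

We compare the best growing learner with the best fixed-size learner. Our lower bounds restrict only the number of bits kept per parameter, so they cover all architectures and optimizers, as well as growth schedules that adapt to the data. Our growing transformers use the MLP expansion of \citet{gm} and SGD. The advantage has a simple origin. Some parts of a target need many parameters, and others need a long wait for rare examples. A fixed-size run pays the largest size times the longest wait. A growing run pays, for each part, its own size times its own wait.

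\citet{chen26} recently measured an improved exponent from growth in pretraining. To our knowledge, no earlier work proves such an improvement over all fixed-size learners, or determines the best exponent over all growth schedules.

We prove six results, listed in Table~\ref{tab}. The first three solve a model of contextual prediction, both with a teacher's probabilities as labels (soft labels) and with sampled labels. The next two limit what growth can achieve on general tasks. The last separates the exponents for one-pass cross-entropy training on sampled labels.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.9cm}|p{3.7cm}|p{8.1cm}|}
\hline
Result & Setting & Conclusion \\ \hline
Thm.~\ref{thm:law}: optimal loss & Contextual prediction, general source & Formulas for the optimal loss with and without growth. They coincide for sampled labels. \\ \hline
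Thm.~\ref{thm:exp}: exponents & Markov source, soft labels & Exact exponents. Growth is strictly better unless transitions are uniform. \\ \hline
Thm.~\ref{thm:universal}: one schedule & Unknown Markov source, soft labels & One schedule is optimal for all sources, if the teacher's memory fades slowly enough. \\ \hline
Thm.~\ref{thm:max}: largest gain & Any task, short examples & Growth multiplies the exponent by at most $3/2$, and this is sharp. \\ \hline
Thm.~\ref{thm:barrier}: barrier & Any task, sampled labels & A Bayes learning curve $n^{-\beta}$ limits the compute exponent to $\beta/(2-\beta)$. \\ \hline
Thm.~\ref{thm:hard}: separation & Composition of facts, sampled labels & The exponent is $1/3$ with growth and $3/10$ without. \\ \hline
\end{tabular}
\caption{The results. Rates hold up to logarithmic factors.}
\label{tab}
\end{table}

\section{Architecture and training formalization}
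\label{sec:form}

\paragraph{Architecture.}
We use the transformer of \citet{vaswani} in the form given by \citet{gm}. The input is an $s\times h$ matrix of token and position embeddings. Each layer maps $X$ to $X''$, where
\begin{gather*}
X'=X+\mathrm{MHA}(\mathrm{Norm}(X)),\qquad X''=X'+\mathrm{MLP}(\mathrm{Norm}(X')),\\
\mathrm{MLP}(X)=\ReLU(X\mathbf W^{l1}+\mathbf b^{l1})\,\mathbf W^{l2}+\mathbf b^{l2}.
\end{gather*}
Here $\mathrm{MHA}$ is softmax multi-head attention. $\mathrm{Norm}$ divides each row by its root mean square and multiplies it by a gain vector. A linear projection of the first output row gives a logit $F(x)$. The model assigns probability $\sigma(F(x))$ to the label $1$, where $\sigma$ is the logistic function.

An \emph{MLP expansion} adds a neuron with arbitrary incoming weights and bias, and with a zero row in $\mathbf W^{l2}$. It leaves $F$ unchanged. By a \emph{grown transformer} we mean a run that interleaves MLP expansions with SGD steps on the cross-entropy loss. The steps have batch size one and a constant learning rate. They act on the rows of $\mathbf W^{l2}$ created by the expansions, and the result is rounded to the nearest point of a fixed grid. All other weights are set without reference to the target and then frozen.

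\paragraph{Tasks.}
A task consists of a random target $\xi$, an input distribution that does not depend on $\xi$, and label distributions $P_\xi(\cdot\mid x)$ on a finite set. Given $\xi$, examples are independent. With \emph{sampled labels}, an example is $(x,y)$ with $y\sim P_\xi(\cdot\mid x)$. With \emph{soft labels}, it is $(x,P_\xi(\cdot\mid x))$, as in distillation. The loss of a trained predictor $Q$ is its excess cross-entropy
\[
L=\E\,\KL\bigl(P_\xi(\cdot\mid x)\,\|\,Q(\cdot\mid x)\bigr),
\]
averaged over the target, the training run and a fresh input.

\begin{definition}[Learners]
\label{def:learner}
Fix a budget $C$, and allow $b=\lceil\log^2C\rceil$ bits per parameter. A \emph{growing learner} starts with an empty state $S_0$ and size $N_0=0$. Given $S_{t-1}$, it does one of two things:
\begin{itemize}
\item It halts and outputs a predictor determined by $S_{t-1}$.
\item It chooses a size $N_t\ge\max(1,N_{t-1})$, reads a fresh example, and computes $S_t\in\{0,1\}^{bN_t}$ from that example and $S_{t-1}$.
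\end{itemize}
These maps are arbitrary. They may depend on $C$, on the description of the task (but not on $\xi$), and on an independent random seed. Every run must satisfy $\sum_tN_t\le C$. The learner has \emph{fixed size} if every $N_t$ equals a prescribed $N$, so that it reads at most $D=\lfloor C/N\rfloor$ examples. We write $\Lg(C)$ and $\Lf(C)$ for the infimum of the loss over the two classes.
\end{definition}

The state holds the weights, optimizer statistics, accumulated gradients and a step counter. Any higher power of $\log C$ in place of $b$ gives the same results. For our transformers, $N_t$ counts every parameter, frozen or not. Their inputs have logarithmic length or bounded expected length, so charging per token would change their expected cost by at most a logarithmic factor.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the task. We write $G\approx G'$ for equality up to logarithmic factors in both loss and compute: for some $a$ and all large $C$, we have $G(C\log^aC)\le G'(C)\log^aC$, and the same with $G$ and $G'$ exchanged.

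\section{Scaling laws with and without growth}

\subsection{Optimal loss for contextual prediction}

In our first task, the label depends on the whole context, and distant tokens matter less.

\begin{definition}[Context task]
\label{def:context}
A context $x=(x_1,x_2,\dots)$ lists tokens from an alphabet of size $V\ge2$, most recent first. For a finite word $u$, let $[u]$ be the set of contexts that begin with $u$, and let $p_u$ be its probability. The source is arbitrary, except that for some $c>0$ we have $p_{ua}\ge c\,p_u$ for all words $u$ and tokens $a$.

Fix $\theta\in(0,1)$. The target is a family of independent uniform signs $\xi_u$, one for each word. Labels are binary, with
\[
P_\xi(1\mid x)=\sigma(f(x)),\qquad f(x)=(1-\theta)\sum_{k\ge0}\theta^k\,\xi_{x_1\cdots x_k}.
\]
A \emph{partition} is a finite set $\U$ of words such that each context begins with exactly one of them. Put
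\[
w_u=\theta^{2|u|}p_u,\qquad W(\U)=\sum_{u\in\U}w_u .
\]
\end{definition}

\begin{theorem}[Optimal loss]
\label{thm:law}
With soft labels,
\begin{align}
\Lg(C)&\approx\min\Bigl\{W(\U):\ \sum_{u\in\U}\frac1{p_u}\le C\Bigr\},\label{eq:grow}\\
\Lf(C)&\approx\min\Bigl\{W(\U):\ |\U|\cdot\max_{u\in\U}\frac1{p_u}\le C\Bigr\}.\label{eq:fix}
\end{align}
A two-layer grown transformer attains \eqref{eq:grow}. The same construction, with all neurons present from the start, attains \eqref{eq:fix}. With sampled labels,
\begin{equation}
\Lg(C)\approx\Lf(C)\approx\min_\U\bigl\{W(\U)+|\U|^2/C\bigr\}.\label{eq:sampled}
\end{equation}

Informally: a word $u$ takes about $1/p_u$ steps to appear. In distillation, a growing model pays the sum of these waiting times, while a fixed-size model pays the longest of them for every word.
\end{theorem}

The proof is in Appendices~\ref{app:lower} and~\ref{app:upper}.

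The lower bound in \eqref{eq:fix} uses only the size of the final model and the number of distinct examples. It therefore also holds for fixed-size training with many epochs and unlimited working memory.

\subsection{Exponents for Markov sources}

For Markov sources the three minima can be evaluated.

\begin{definition}[Size, data and growth exponents]
A \emph{Markov source} draws $x_1,x_2,\dots$ from a Markov chain with positive initial probabilities and a positive transition matrix $\Pi$. Let $\psi(z)$ be the logarithm of the spectral radius of the matrix with entries $(\Pi_{aa'})^z$, and let $\lambda=2\log(1/\theta)$. Define $\alpha,\beta,\gamma$ as the unique positive solutions of
\begin{equation}
(1+\alpha)\,\psi\Bigl(\frac1{1+\alpha}\Bigr)=\lambda,\qquad
\psi(1-\beta)=\lambda,\qquad
(1+\gamma)\,\psi\Bigl(\frac{1-\gamma}{1+\gamma}\Bigr)=\lambda,
\label{eq:exps}
\end{equation}
and put $\gamma_0=\alpha\beta/(\alpha+\beta)$.
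\end{definition}

For independent tokens with probabilities $\pi_a$, we have simply $\psi(z)=\log\sum_a\pi_a^z$.

\begin{theorem}[Growth improves the exponent]
\label{thm:exp}
For every Markov source and every $\theta\in(0,1)$, with soft labels,
\[
\Lf(C)\approx C^{-\gamma_0},\qquad \Lg(C)\approx C^{-\gamma}.
\]
If every entry of $\Pi$ equals $1/V$, then $\gamma=\gamma_0$. In every other case $\gamma>\gamma_0$. With sampled labels, $\Lg(C)\approx\Lf(C)\approx C^{-\alpha/(\alpha+2)}$.

Informally: fixed-size distillation obeys a law $N^{-\alpha}+D^{-\beta}$ of the form fitted by \citet{hoffmann}. Any imbalance in the transition probabilities lets growth beat every allocation of $N$ and $D$ by a power of the budget.
\end{theorem}

The proof is in Appendix~\ref{app:exp}.

\subsection{A schedule that does not know the source}

The schedule behind Theorem~\ref{thm:law} uses the probabilities $p_u$. The following one uses only $V$ and $\theta$. It trains a small model on short contexts for a long time, and then larger models on longer contexts for geometrically shorter times.

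\begin{definition}[Order-by-order growth]
Given a horizon $R\ge2$, let $s$ be the least integer with $\theta^s<1/R$, and let $K=\lceil3s\log(1/\theta)\rceil$. Start from the two-layer transformer of Appendix~\ref{app:upper}. For $k=0,\dots,s-1$, run a stage of $D_k=\lceil KR\theta^k\rceil$ steps. On an example $x$ in stage $k$, first add a neuron that detects the word $x_1\cdots x_k$, unless one exists. Then take an SGD step with learning rate $4$ on the outgoing weights of the neurons added in this stage.
\end{definition}

\begin{theorem}[One schedule for all Markov sources]
\label{thm:universal}
Let $\theta\ge1/V$. For every Markov source, order-by-order growth with soft labels has loss $O(R^{-2\gamma/(1+\gamma)})$. With probability $1-O(R^{-2})$, its cost is at most $R^{2/(1+\gamma)}\log^{O(1)}R$. When halted at this budget, it attains the optimal exponent $\gamma$.

Informally: adding a neuron for each new context is as good as the best schedule tailored to the source.
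\end{theorem}

The proof is in Appendix~\ref{app:universal}.

\subsection{The largest possible gain}

\begin{theorem}[The factor $3/2$]
\label{thm:max}
On any task, suppose that a growing learner with budget $C$ sees each example only through an encoding of $\ell b$ bits, where $\ell\ge1$. Then some fixed-size learner with budget $O(\ell\,C^{3/2})$ has the same loss. In Theorem~\ref{thm:exp} we always have $\gamma\le\frac32\gamma_0$, and the ratio $\gamma/\gamma_0$ comes arbitrarily close to $3/2$ already for $V=3$, $\theta=1/2$ and independent tokens.

Informally: with short examples, growth can raise the exponent by almost one half of its value, and by no more.
\end{theorem}

The proof is in Appendix~\ref{app:max}.

\subsection{A barrier for sampled labels}

In the context task, the advantage disappears when labels are sampled. There is a general obstacle: a sampled label carries little information for a learner that already predicts it well.

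\begin{definition}[Bayes learning curve]
For a task with sampled labels, let $\varepsilon(n)$ be the loss of the posterior predictive distribution after $n$ examples.
\end{definition}

\begin{theorem}[Barrier]
\label{thm:barrier}
For every task with sampled labels and every $n\ge1$,
\[
C\le\frac{n^2\,\varepsilon(n)}{16\,b}\quad\Longrightarrow\quad\Lg(C)\ge\frac{\varepsilon(n)}4 .
\]
In particular, if $\varepsilon(n)\ge n^{-\beta-o(1)}$ for some $\beta\in(0,1)$, then $\Lg(C)\ge C^{-\beta/(2-\beta)-o(1)}$.

Informally: to come close to the Bayes loss at $n$ examples, a model must hold about $n\varepsilon(n)$ bits throughout its last $n/2$ steps.
\end{theorem}

The proof is in Appendix~\ref{app:barrier}.

Suppose that fixed-size training attains $N^{-\alpha}+D^{-\beta}$, with the Bayes exponent $\beta$ and with $\alpha=\beta/(1-\beta)$. This is the relation found in Zipf models of memorization \citep{hutter,michaud}. Its compute exponent is then already $\beta/(2-\beta)$, and no schedule can improve it. Growth can help only where fixed-size training falls short of the barrier. The next task shows that growth does help in some such cases, whatever the fixed-size algorithm.

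\subsection{A separation for sampled labels}

This task contains facts that are often used together but seldom stated alone.

\begin{definition}[Composition task]
For each level $j\ge1$ there are $8^j$ \emph{common facts} and $4^j$ \emph{rare facts}. Each fact is a token $u$ with an independent uniform bit $\xi_u$. With a normalizing constant $\kappa$, inputs and labels are drawn as follows.
\begin{itemize}
\item Each common fact $u$ of level $j$ appears alone with probability $p_u=\kappa2^{-6j}$. The label is $\xi_u$.
\item Each rare fact $u$ of level $j$ appears alone with probability $p_u=\kappa2^{-7j}$. The label is $\xi_u$.
\item With probability $\kappa2^{-3j}$, the input is a \emph{composite} of level $j$: a query token followed by $4^j$ slots. Independently, slot $i$ holds either the $i$th rare fact of level $j$ or a blank, each with probability $1/2$. The label is the sum modulo $2$ of the bits of the facts present.
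\end{itemize}
\end{definition}

This is a single distribution, independent of the budget, and its expected input length is finite.

\begin{theorem}[Growth improves the exponent with sampled labels]
\label{thm:hard}
On the composition task,
\[
\Lg(C)\approx C^{-1/3},\qquad\Lf(C)\approx C^{-3/10}.
\]
A three-layer grown transformer attains the first rate. With all neurons present from the start, it attains the second.

Informally: a growing model waits for the rare facts while it is small and stores the common facts at the end. A fixed-size model must either wait at full size or be large enough to solve for the rare facts from the composites.
\end{theorem}

The proof is in Appendix~\ref{app:hard}. The fixed-size lower bound relies on one-pass access to the data, through a theorem of \citet{raz}. It needs no computational assumption.

\section{Related work}

Function-preserving growth goes back to Net2Net \citep{net2net}. For transformers, \citet{shen} choose growth times from fitted scaling laws, \citet{gm} prove exact preservation for six expansions, and \citet{du} compare growth operators at scale. The closest work in aim is that of \citet{chen26}, whose evidence for an improved exponent is empirical and concerns depth. \citet{liu26} and \citet{lok} study what an expansion adds in terms of first-order progress and functional capacity.

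Theories of scaling laws keep the size constant during a run. They include Zipf models \citep{hutter,michaud}, random feature models \citep{bordelon,paquette} and information-theoretic upper bounds \citep{jeon}. Theorem~\ref{thm:barrier} builds on the classical identity between cumulative Bayes log-loss and mutual information \citep{haussler}.

The cost $\sum_tN_t$ is a form of cumulative memory \citep{alwen}, and $ND$ is a time-space product. \citet{beame} show that many time-space lower bounds extend to cumulative memory, and they separate the two measures with a random oracle. Cutting a computation where its memory is small, as in Lemma~\ref{lem:cut}, is a standard idea in that literature. The composition task mixes sparse and dense inputs to a parity, as \citet{abbe} do in their study of curricula.

Spending many samples on coarse models and few on fine ones is the principle of multilevel Monte Carlo \citep{giles}. \citet{lye} use it to reduce the cost of generating training data. In our setting all examples come from one distribution, and the saving comes from unequal waiting times. Our partitions are context trees \citep{rissanen}, and their threshold construction follows \citet{tunstall}. Allocating a neuron for a novel input is an idea of \citet{platt}.

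\section{Conclusion}

Function-preserving growth can reach a given loss with polynomially less compute than any fixed-size one-pass learner. In distillation on the context task, this happens for every non-uniform Markov source. With sampled labels, growth cannot pass a barrier set by the Bayes learning curve, but it can still beat every fixed-size exponent.

The lower bounds apply to all learners in Definition~\ref{def:learner}, while the constructions are specific. Their attention and incoming weights are set by hand, and the composition task was designed to exhibit a gap. We charge for every parameter at every step, as in dense training. Some such convention is needed, because conditional computation can imitate growth. We do not claim that this mechanism explains the exponents measured on natural text. It remains open to obtain the same gains from random initialization with all weights trained, and to test whether growth helps distillation more than pretraining, as Theorem~\ref{thm:exp} suggests.

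\appendix
\section{Proofs}

In all lower bounds we fix the learner's seed, since the loss is an average over seeds.

\subsection{Information bounds for growing learners}

\begin{lemma}[Cutting a run]
\label{lem:cut}
Let $M\ge0$ be an integer and $m=\lfloor C/(M+1)\rfloor$. The output $Q$ of a growing learner is a function of a pair $(S,Z)$, where $S$ takes at most $2^{2bM}$ values, and $(\xi,Z)$ is distributed as the target together with $m$ independent examples.
\end{lemma}

\begin{proof}
Let $t$ be the first time at which the learner, in state $S_t$, halts or chooses a size above $M$. Put $S=S_t$. It takes at most $\sum_{i=0}^M2^{bi}\le2^{2bM}$ values. Every later step costs at least $M+1$, so at most $m$ steps remain. Let $Z$ consist of the $m$ examples that follow time $t$ in the stream. Since $t$ is a bounded stopping time, given $\xi$ these are independent examples.
\end{proof}

\begin{lemma}[Unlearned bits]
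\label{lem:info}
Write $\xi=(\xi_U,\xi')$, where $\xi_U$ consists of $n$ independent uniform bits and is independent of $\xi'$. Suppose that one example $Z_1$ satisfies $I(\xi_U;Z_1\mid\xi')\le\iota$, in bits. Assume one of the following:
\begin{enumerate}
\item[(i)] the learner is growing and $C\le n^2/(128\,b\,\iota)$;
\item[(ii)] the learner has fixed size, and $bN\le n/4$ or $D\iota\le n/4$.
\end{enumerate}
Then $\sum_{u\in U}H(\xi_u\mid Q,\xi')\ge3n/4$ bits.
\end{lemma}

\begin{proof}
By subadditivity of entropy, it suffices to show $I(\xi_U;Q\mid\xi')\le n/4$. Examples are independent given $\xi$, so $m$ of them carry at most $m\iota$ bits about $\xi_U$ given $\xi'$. In case (ii), the information is at most $\min(bN,D\iota)$. In case (i), apply Lemma~\ref{lem:cut} with $M=\lfloor n/(16b)\rfloor$. Then $m\le16bC/n$, and the information is at most $2bM+m\iota\le n/8+n/8$.
\end{proof}

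\subsection{Optimal loss: lower bounds}
\label{app:lower}

The second derivative of $\log(1+e^t)$ is at most $1/4$. Hence, for Bernoulli distributions,
\begin{equation}
\KL(\sigma(f)\,\|\,\sigma(F))\le(F-f)^2/8 .\label{eq:kl}
\end{equation}
Also $|f|\le1$, the function $f$ varies by at most $2\theta^{|u|}$ on $[u]$, and $c^{|u|}\le p_u\le(1-c)^{|u|}$.

Fix a learner with budget $C$ and loss $L$. A \emph{class} is a nonempty set $U=\{u:|u|=k,\ p/2<p_u\le p\}$, where $p$ is a power of $1/2$. Put $n=|U|$.

\paragraph{Information per example.}
Given $\xi'$ and $x$, the label depends on $\xi_U$ only when $x\in[u]$ for some $u\in U$, and then only through $\xi_u$. For soft labels we may therefore take $\iota=np$. For sampled labels, the two possible logits differ by at most $2\theta^k$. The information in the label is at most the larger of the two divergences between the corresponding label distributions. By \eqref{eq:kl} this is at most $\theta^{2k}$ bits, so we may take $\iota=np\theta^{2k}$.

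Call a class \emph{hard} if it satisfies the relevant condition of Lemma~\ref{lem:info}, and \emph{easy} otherwise. In the three settings, easy classes satisfy
\begin{align}
n/p&<128\,bC&&\text{(soft labels, growing)},\label{eq:e1}\\
n<4bN\ \text{ and }\ 1/p&<4D&&\text{(soft labels, fixed size)},\label{eq:e2}\\
n&<128\,bC\,p\,\theta^{2k}&&\text{(sampled labels, growing)}.\label{eq:e3}
\end{align}

\paragraph{A hard class forces loss.}
Let $U$ be hard and put $\pi_u=\Pr(\xi_u=1\mid Q,\xi')$. Condition on $Q$ and $\xi'$, and let $x\in[u]$. Since $\sigma'\ge1/6$ on $[-1,1]$, the two possible values of $\sigma(f(x))$ differ by at least $\Delta=(1-\theta)\theta^k/3$. By Pinsker's inequality, the conditional expected loss at $x$ is at least twice the conditional variance of $\sigma(f(x))$, hence at least $2\Delta^2\pi_u(1-\pi_u)$. The binary entropy satisfies $H_2(\pi)^2\le4\pi(1-\pi)$. Jensen's inequality and Lemma~\ref{lem:info} now give
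\begin{equation}
L\ \ge\ \frac p2\cdot\frac{\Delta^2}2\sum_{u\in U}\E\,H_2(\pi_u)^2\ \ge\ \frac{np\Delta^2}4\Bigl(\frac34\Bigr)^2\ \gtrsim\ \sum_{u\in U}w_u .\label{eq:hard}
\end{equation}

\paragraph{The partition.}
In every setting, an easy class has $p>1/(128bC)$. So for some $s=O(\log C)$, all classes of length $s$ are hard. There are $O(s^2)$ classes of length at most $s$. Let $\U$ consist of the words that lie in a hard class and have no proper prefix in a hard class. This is a partition, and \eqref{eq:hard} gives
\[
W(\U)\lesssim s^2L .
\]
If $\U$ consists of the empty word, then $L\gtrsim1$ and there is nothing more to prove. Otherwise each $u\in\U$ has a parent $v$, obtained by deleting its last token, which lies in an easy class. Moreover $p_u\ge c\,p_v$, and each parent has $V$ children.

Under \eqref{eq:e1}, it follows that $\sum_{u\in\U}1/p_u\lesssim s^2bC$. This proves the lower bound in \eqref{eq:grow}.

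Under \eqref{eq:e2}, it follows that $|\U|\lesssim s^2bN$ and $\max_{u\in\U}1/p_u\lesssim D$. This proves the lower bound in \eqref{eq:fix}.

Under \eqref{eq:e3}, fix an easy class and let $n'$ count the words of $\U$ whose parent lies in it. Then $n'\lesssim bC\,p\theta^{2k}$. Each of these words has $w_u\gtrsim p\theta^{2k}$, so $n'p\theta^{2k}\lesssim W(\U)$. Hence $(n')^2\lesssim bC\,W(\U)$. Summing $n'$ over classes gives $|\U|^2\lesssim s^4bC\,W(\U)$. Thus $W(\U)+|\U|^2/(s^4bC)\lesssim s^2L$, which proves the lower bound in \eqref{eq:sampled}. \qed

\subsection{Optimal loss: upper bounds}
\label{app:upper}

\paragraph{The transformer.}
The network reads $x_1,\dots,x_s$. Its hidden vector has a token block of size $V$, a position block of size $s$, a pair block and a context block of size $sV$ each, and an output coordinate. Thus $h=O(s)$. The logit is the output coordinate of the first row.

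The input at position $i$ holds the one-hot codes of $x_i$ and of $i$. In layer 1, the attention output is zero. The MLP has one neuron for each pair $(i,a)$. It applies $\ReLU$ to the sum of position coordinate $i$ and token coordinate $a$, minus $1$, and writes the result to pair coordinate $(i,a)$. In layer 2, one head with zero queries and keys averages the pair block over positions, and writes $s$ times the average to the context block. That block now holds $\chi_{i,a}=\mathbf 1[x_i=a]$.

Every row has squared norm $2$ at the input, $3$ after layer 1, and $3+s$ after this head. We choose the gains so that each $\mathrm{Norm}$ is the identity on the rows it receives, which justifies the computation above. This frozen part has $O(s^2)$ parameters and does not depend on the source.

We expand the MLP of layer 2, whose output bias is zero. The \emph{detector} of a word $u$ with $|u|\le s$ is the neuron
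\[
\ReLU\Bigl(\sum_{i\le|u|}\chi_{i,u_i}-|u|+1\Bigr)=\mathbf 1\bigl[x\in[u]\bigr].
\]
It adds $O(s)$ parameters. In its outgoing row, only the output coordinate receives a gradient. We round to the grid $\delta\mathbb Z$, where $\delta$ is the power of two in $(\theta^s/2,\theta^s]$. We also round the teacher's logit $f(x)$ to this grid and call the result $\tilde f$. If exactly one trainable detector is active on $x$, an SGD step with learning rate $4$ changes the logit $F=F(x)$ by
\begin{equation}
F\ \longmapsto\ \mathrm{round}\bigl(F-4(\sigma(F)-\sigma(\tilde f))\bigr).\label{eq:step}
\end{equation}

\paragraph{One step.}
Let $\Lambda_u\subseteq[-1,1]$ be the smallest interval with endpoints on the grid that contains $f([u])$. Its length is at most $4\theta^{|u|}$. We claim that if $F\in[-1,1]$ and $x\in[u]$, then \eqref{eq:step} keeps $F$ in $[-1,1]$ and at least halves its distance to $\Lambda_u$.

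By the mean value theorem, the value before rounding is $\tilde f+\nu(F-\tilde f)$, where $\nu=1-4\sigma'(t)=\tanh^2(t/2)$ for some $|t|\le1$. So $0\le\nu\le1/4$. Since $\tilde f\in\Lambda_u$, the distance to $\Lambda_u$ shrinks by a factor of at least $4$. The endpoints of $\Lambda_u$ are grid points, so rounding at most doubles the distance. The points $\pm1$ are also on the grid, which proves the claim. In particular, all trained weights fit in $O(s)$ bits.

After $B$ such steps, \eqref{eq:kl} bounds the loss at any $x\in[u]$ by $(4\theta^{|u|}+2^{1-B})^2/8\le4\theta^{2|u|}+4^{-B}$. Put $K=\lceil3s\log(1/\theta)\rceil$. If $B$ is binomial with mean at least $K$, then $\E\,4^{-B}\le e^{-3K/4}\le\theta^{2s}$. In that case
\begin{equation}
\text{the expected loss at each }x\in[u]\text{ is at most }5\,\theta^{2|u|}.\label{eq:cell}
\end{equation}

\paragraph{Soft labels.}
Let $\U$ be feasible in \eqref{eq:grow} or \eqref{eq:fix}. Then $p_u\ge1/C$ on $\U$, so its words have length at most $s=O(\log C)$. Train for $\max_{u\in\U}\lceil K/p_u\rceil$ steps, and add the detector of $u\in\U$ when $\lceil K/p_u\rceil$ steps remain. The detectors have disjoint supports, so \eqref{eq:cell} applies to each of them and $L\le5W(\U)$. The cost is $O(s^3\sum_u1/p_u)$. If all detectors are present from the start, the same loss bound holds, at cost $O(s^3|\U|\max_u1/p_u)$. This proves \eqref{eq:grow} and \eqref{eq:fix}.

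\paragraph{Sampled labels.}
If $|\U|>C$, predicting $1/2$ meets the bound in \eqref{eq:sampled}. Otherwise take $N=|\U|$ and $D=\lfloor C/N\rfloor$. For each $u\in\U$, count the examples $n_u$ in $[u]$ and the positive labels $a_u$ among them. Predict $\hat q_u=(a_u+1)/(n_u+2)$.

Fix $\xi$, and let $q_u$ be the mean of $\sigma(f)$ on $[u]$. The average loss on $[u]$ equals the average loss of the constant $q_u$ plus $\KL(q_u\|\hat q_u)$. The first term is at most $\theta^{2|u|}$, by \eqref{eq:kl} and because $q_u$ is the best constant. For the second term we use $\E[1/(X+1)]\le1/((n+1)q)$ for $X\sim\mathrm{Bin}(n,q)$. With Jensen's inequality applied to each label, this gives
\[
\E[\KL(q_u\|\hat q_u)\mid n_u]\le\log\frac{n_u+2}{n_u+1}\le\frac1{n_u+1}.
\]
Applying the same binomial bound to $n_u$ yields $L\le W(\U)+|\U|/(D+1)\le W(\U)+|\U|^2/C$. This completes the proof of Theorem~\ref{thm:law}. \qed

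\subsection{Exponents for Markov sources}
\label{app:exp}

By the Perron--Frobenius theorem, $\psi$ is real analytic and $\psi(1)=0$. It is strictly decreasing because all entries of $\Pi$ lie in $(0,1)$. It is convex because it is the limit of the convex functions $\frac1k\log\sum_{|u|=k}p_u^z$. The three left sides in \eqref{eq:exps} therefore increase strictly from $0$ to $\infty$, and $\alpha,\beta,\gamma$ are well defined.

\paragraph{Three identities.}
Fix $z$, and let $r$ be a positive right Perron vector of $((\Pi_{aa'})^z)$. The numbers $(\Pi_{aa'})^ze^{-\psi(z)}r_{a'}/r_a$ form a stochastic matrix. Under this chain, started uniformly, $[u]$ has probability $\asymp p_u^ze^{-|u|\psi(z)}$. These probabilities sum to $1$ over any partition. Taking for $z$ the three arguments of $\psi$ in \eqref{eq:exps}, we obtain, uniformly over partitions,
\begin{equation}
\sum_{u\in\U}w_u^{\frac1{1+\alpha}}\asymp1,\qquad
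\sum_{u\in\U}w_u\,p_u^{-\beta}\asymp1,\qquad
\sum_{u\in\U}w_u^{\frac1{1+\gamma}}\,p_u^{-\frac\gamma{1+\gamma}}\asymp1 .\label{eq:id}
\end{equation}
H\"older's inequality turns these into
\begin{equation}
W(\U)\gtrsim|\U|^{-\alpha},\qquad
W(\U)\gtrsim\Bigl(\max_{u\in\U}\frac1{p_u}\Bigr)^{-\beta},\qquad
W(\U)\gtrsim\Bigl(\sum_{u\in\U}\frac1{p_u}\Bigr)^{-\gamma}.\label{eq:holder}
\end{equation}

\paragraph{Growth.}
For $\tau\le1$, let $\U_\tau$ be the partition obtained by cutting each context at its first prefix $u$ with $w_up_u<\tau$. Comparing with the parent gives $w_up_u\asymp\tau$ on $\U_\tau$. The third sum in \eqref{eq:id} equals $\sum_uw_u(w_up_u)^{-\gamma/(1+\gamma)}$. Hence
\begin{equation}
W(\U_\tau)\asymp\tau^{\frac\gamma{1+\gamma}},\qquad
\sum_{u\in\U_\tau}\frac1{p_u}\asymp\frac{W(\U_\tau)}\tau\asymp\tau^{-\frac1{1+\gamma}}.\label{eq:tau}
\end{equation}
Together with \eqref{eq:holder}, this shows that the minimum in \eqref{eq:grow} is $\asymp C^{-\gamma}$.

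\paragraph{Fixed size and sampled labels.}
Given $N,D\ge1$, cut each context at its first prefix with $w_u<N^{-(1+\alpha)}$ or $p_u<1/D$. On the resulting partition, $w_u\gtrsim N^{-(1+\alpha)}$ and $1/p_u\lesssim D$. The first identity in \eqref{eq:id} gives $|\U|\lesssim N$. Each word of $\U$ satisfies
\[
w_u\le N^{-\alpha}w_u^{1/(1+\alpha)}+D^{-\beta}w_up_u^{-\beta},
\]
so $W(\U)\lesssim N^{-\alpha}+D^{-\beta}$. This matches \eqref{eq:holder}. Optimizing under $ND\lesssim C$ shows that the minimum in \eqref{eq:fix} is $\asymp C^{-\gamma_0}$. Taking $D=\infty$ shows that the minimum in \eqref{eq:sampled} is $\asymp\min_N(N^{-\alpha}+N^2/C)\asymp C^{-\alpha/(\alpha+2)}$.

\paragraph{Strict improvement.}
Put $t=\beta/(\alpha+\beta)$, so that $t\alpha=(1-t)\beta=\gamma_0$. The point $(1-\gamma_0)/(1+\gamma_0)$ is the convex combination of $1/(1+\alpha)$ and $1-\beta$ with weights $t(1+\alpha)/(1+\gamma_0)$ and $(1-t)/(1+\gamma_0)$. These two points are distinct, since $\psi$ takes different values at them. By convexity,
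\[
(1+\gamma_0)\,\psi\Bigl(\frac{1-\gamma_0}{1+\gamma_0}\Bigr)\le t\lambda+(1-t)\lambda=\lambda .
\]
Thus $\gamma\ge\gamma_0$, with equality exactly when $\psi$ is affine between the two points. By analyticity and $\psi(0)=\log V$, this means $\psi(z)=(1-z)\log V$ for all $z$. That identity holds when $\Pi$ is uniform. Conversely, first-order perturbation of the Perron root gives $-\psi'(1)=-\sum_{a,a'}\pi_a\Pi_{aa'}\log\Pi_{aa'}$, where $\pi>0$ is the stationary distribution. This equals $\log V$ only if every row of $\Pi$ is uniform. \qed

\subsection{A schedule that does not know the source}
\label{app:universal}

\paragraph{Loss.}
During stage $k$, the logit depends only on $x_1\cdots x_k$. An example updates the logit by \eqref{eq:step} on the contexts that share its first $k$ tokens, and leaves it unchanged elsewhere.

Let $\tau=R^{-2}$, and let $x\in[u]$ with $u\in\U_\tau$. Let $v$ be the parent of $u$, and put $k=|v|$. Then $\theta^kp_v\ge1/R$, so $k<s$ and $D_kp_v\ge K$. In stage $k$, each example in $[v]$ at least halves the distance from $F(x)$ to $\Lambda_v$. In later stages, $F(x)$ changes only through steps \eqref{eq:step} on examples in $[v]$, so this distance never increases. Hence \eqref{eq:cell} holds for $v$. By \eqref{eq:tau},
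\[
L\le5\theta^{-2}W(\U_\tau)\lesssim R^{-2\gamma/(1+\gamma)}.
\]

\paragraph{Cost.}
The condition $\theta\ge1/V$ says that $2\psi(0)\ge\lambda$, so $\gamma\le1$. Put $z=(1-\gamma)/(1+\gamma)\in[0,1)$. Equation \eqref{eq:exps} reads $\theta^{1+z}e^{\psi(z)}=1$. Let $n_k$ be the number of neurons added in stage $k$, and put
\[
m_k=\sum_{|u|=k}\min(1,D_kp_u)\ \le\ D_k^z\sum_{|u|=k}p_u^z\ \lesssim\ D_k^z\,e^{k\psi(z)}.
\]
Since $D_k\le2KR\theta^k$, we get $D_km_k\lesssim(KR)^{1+z}$.

At most $m_k$ words of length $k$ have $D_kp_u\ge1$. The number of examples in stage $k$ that begin with any other word is binomial, with mean at most $m_k$. By a Chernoff bound, $n_k\le3m_k+3\log R$ with probability at least $1-R^{-3}$. So this holds for all $k<s$ with probability $1-O(R^{-2})$.

We reserve room for one new neuron at every step, so that the size is chosen before the example is read. Since $\sum_{i\ge k}D_i\lesssim D_k$, the total cost is
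\[
O\Bigl(s^2\sum_{k<s}D_k(1+n_k)\Bigr)\le R^{1+z}\log^{O(1)}R,\qquad\text{where } 1+z=\frac2{1+\gamma}.
\]
The loss is always at most $1/2$, so halting at this budget adds $O(R^{-2})$ to its expectation. \qed

\subsection{The largest possible gain}
\label{app:max}

Apply the cut of Lemma~\ref{lem:cut} with $M=\lfloor\sqrt C\rfloor$. A fixed-size learner can simulate the run up to the cut, and then store $S$ and the encodings of the at most $\sqrt C$ examples that the run may still read. This information determines $Q$. The simulation needs size $O(\ell\sqrt C)$ and $O(C)$ steps, which proves the first claim.

The transformer of Appendix~\ref{app:upper} reads $O(\log C)$ bits of each example. Theorem~\ref{thm:exp} therefore gives $\gamma\le\frac32\gamma_0$.

For sharpness, take $\theta=1/2$ and independent tokens with probabilities $\frac{1-\eta}2,\frac{1-\eta}2,\eta$. Then $\lambda=2\log2$ and $\psi(z)=\log(2^{1-z}(1-\eta)^z+\eta^z)$. As $\eta\to0$, this tends to $(1-z)\log2$ for $z>0$ and to $\infty$ for $z<0$. Consider the three increasing left sides of \eqref{eq:exps} at a fixed argument $t>0$. The first tends to $t\log2$, so $\alpha\to2$. For $t<1$, the second and third tend to $t\log2$ and $2t\log2$, both below $\lambda$. For $t>1$ they tend to $\infty$. Hence $\beta\to1$ and $\gamma\to1$, while $\gamma_0\to2/3$. \qed

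\subsection{A barrier for sampled labels}
\label{app:barrier}

Here information is measured in nats. Let $Z^n$ denote $n$ examples, and let $(x,y)$ be a further example. Then $\varepsilon(n)=H(y\mid x,Z^n)-H(y\mid x,\xi)$, which is nonincreasing in $n$. By the chain rule,
\[
\mathcal I(n):=I(\xi;Z^n)=\sum_{t<n}\varepsilon(t).
\]
Let $Q$ be the output of a learner with loss $L$. Take $Z^n$ independent of the training run given $\xi$. Mutual information is at most the expected divergence from any reference distribution. Given $Q$, use as reference $n$ independent inputs labeled by $Q$. This gives $I(\xi;Z^n\mid Q)\le nL$, and so
\[
\mathcal I(n)\le I(\xi;Q)+nL .
\]
Apply Lemma~\ref{lem:cut} with $M=\lfloor n\varepsilon(n)/(8b)\rfloor$. The hypothesis on $C$ gives $m\le8bC/(n\varepsilon(n))\le n/2$. Moreover $I(\xi;Q)\le2bM+\mathcal I(m)$. Therefore
\[
nL\ \ge\ \mathcal I(n)-\mathcal I(m)-2bM\ \ge\ \frac n2\,\varepsilon(n)-\frac n4\,\varepsilon(n)\ =\ \frac n4\,\varepsilon(n).
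\]
For the last claim of the theorem, take $n=\lceil C^{1/(2-\beta)+\eta}\rceil$ with $\eta>0$ arbitrarily small. \qed

\subsection{A separation for sampled labels}
\label{app:hard}

\paragraph{The transformer.}
Fix a level $J\ge1$ and put $B=5J$. Give the blank, the query token and the facts of level at most $J$ distinct codes in $\{\pm1\}^r$, with $2\le r=O(J)$. The binary digits of the token index will do, so no embedding table is needed. Facts of higher level receive the code of the blank. We use no position embedding.

The hidden vector holds the code and four more coordinates, called \emph{flag}, \emph{value}, \emph{bit} and \emph{mean}. At the input, the flag is $+1$ for the query token and $-1$ otherwise, and the other three are zero. The logit is the value coordinate of the first row. Layers 1 and 2 have zero attention output.

\emph{Layer 1} is the one we expand. All input rows have the same norm, so we can make its $\mathrm{Norm}$ the identity. The neuron of a fact $u$ is $\ReLU(\langle\mathrm{code}(u),\mathrm{code}\rangle-r+1)$, which is the indicator of that token. We train the outgoing rows with learning rate $2B$ and round to integers. We will verify the following invariant. The row of $u$ is zero until $u$ appears alone after its neuron has been added. From then on it equals $(2\xi_u-1)B$ in the value coordinate and zero elsewhere. So after layer 1, each token has value $0$ or $\pm B$.

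\emph{Layer 2} has one neuron, the $\ReLU$ of the normalized value. We scale its outgoing weight so that it sets the bit to $1$ when the value is $B$. For the values $0$ and $-B$, the bit stays $0$.

\emph{Layer 3} has one head with zero queries and keys, which averages the normalized bit. All rows with bit $1$ have the same norm. With a suitable output scale, the head therefore writes to the mean coordinate the fraction $\phi$ of tokens with bit $1$. The neurons of the last MLP all read the same scalar
\[
\omega=\frac{\phi+2\cdot\mathrm{flag}}{\text{Euclidean norm of the row}},
\]
which is a linear function of the normalized row.

On an input consisting of one fact, $\omega$ is negative and takes one of three values. At the query token of a composite, $\omega=(\phi+2)/\sqrt{r+1+\phi^2}$. This is positive and strictly increasing in $\phi\in[0,1]$. There $\phi=i/(4^j+1)$, where $j$ is the level and $i$ counts the tokens with bit $1$. If $j>J$, then $i=0$. All denominators are odd, so $\phi$ determines the parity of $i$, even across levels.

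Thus $\omega$ takes $O(4^J)$ values in the first row. Choose a continuous piecewise linear function with $O(4^J)$ breakpoints that is constant near each of them. Let it equal $0$ near the negative values, $B$ where $i$ is odd, and $-B$ where $i$ is even. The last MLP computes this function with $O(4^J)$ neurons and adds it to the value coordinate.

\paragraph{Training.}
While the invariant holds, the output of the last MLP in the first row is locally constant in the trained weights. Locally, the logit is therefore a constant plus the value that layer 1 writes in the first row. So the gradient vanishes unless the input is a single fact $u$ whose neuron is present. In that case only the value coordinate $v$ of its row changes, to $\mathrm{round}(v-2B(\sigma(v)-\xi_u))$. This map sends $0$ to $(2\xi_u-1)B$. It fixes the latter point, because $2B/(1+e^B)<1/2$. The invariant follows by induction.

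For each fact $u$ of level at most $J$, add its neuron when $\lceil B/p_u\rceil$ steps remain. The run has $O(J2^{7J})$ steps, and each of these facts is missed with probability at most $e^{-B}$. Every logit lies in $[-B,B]$, so every input has loss at most $B+1$. An input of level at most $J$ whose facts are all learned has loss at most $e^{-B}$. Inputs of higher level have total probability $O(8^{-J})$. Hence
\[
L\le e^{-B}+(B+1)\bigl(4^Je^{-B}+O(8^{-J})\bigr)=O(J\,2^{-3J}).
\]
The initial network has $O(J^24^J)$ parameters, each new neuron adds $O(J)$, and the sum of $1/p_u$ over these facts is $O(2^{9J})$. The cost is therefore $O(J^32^{9J})$. If all $O(8^J)$ neurons are present from the start, the same loss bound holds, at cost $O(J^32^{10J})$. This proves both upper bounds.

\paragraph{Lower bound with growth.}
Apply Lemma~\ref{lem:info} to the common facts of level $j$, with $n=2^{3j}$ and $\iota=\kappa2^{-3j}$. The expected loss on the input $u$ is $\E[-\log Q(\xi_u\mid u)]$, which is at least $H(\xi_u\mid Q)$ in nats. So $L\gtrsim2^{-3j}$ whenever the lemma applies. For a growing learner, it applies when $2^{9j}\ge128\kappa bC$. The least such $j$ gives $L\gtrsim(bC)^{-1/3}$.

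\paragraph{Lower bound at fixed size.}
We use the following result of \citet[Theorems 1 and 2]{raz}.

\begin{quote}
There is a constant $c_0>0$ with this property. Let $\zeta,a_1,a_2,\dots$ be independent and uniform in $\mathbb F_2^n$. A branching program of width at most $2^{n^2/25}$ and length at most $2^{c_0n}$, which reads $(a_t,\langle a_t,\zeta\rangle)$ at step $t$, outputs $\zeta$ with probability $O(2^{-c_0n})$.
\end{quote}

Let $ND\le C$, and let $j$ be the least level with $2^{10j}\ge1600\kappa bC$. It suffices to show $L\gtrsim2^{-3j}$, since $2^{-3j}\asymp(bC)^{-3/10}$. If $bN\le2^{3j}/4$ or $D\le2^{6j}/(4\kappa)$, this follows from Lemma~\ref{lem:info}(ii) applied to the common facts. Otherwise, the inequality $bND\le2^{10j}/(1600\kappa)$ gives
\[
D<\frac{2^{7j}}{400\kappa},\qquad bN<\frac{2^{4j}}{400}=\frac{n^2}{100},\qquad\text{where now } n=4^j/2 .
\]

Each of the $2n$ rare facts of level $j$ then appears alone among the $D$ examples with probability at most $1/400$. By Markov's inequality, with probability at least $1/2$ there are $n$ of them that never do. Condition on which steps are composites of level $j$, and on the inputs at all other steps. Suppose that this event holds, and let $U$ be the first $n$ such facts. Condition further on all bits outside $U$, and on the slots outside $U$ in the composites of level $j$.

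The vector $\zeta=\xi_U$ is still uniform. In the composites of level $j$, the indicator vectors $a_t$ of the slots in $U$ are still independent and uniform. Each such example is a fixed function of $(a_t,\langle a_t,\zeta\rangle)$, and every other example is a constant. The learner is thus a branching program for $\zeta$, of width at most $2^{n^2/100}$ and length polynomial in $n$.

It remains to pass from prediction to identification. Let $x$ be a fresh composite of level $j$. Let $a$ indicate its slots in $U$, and let $y'$ be the parity contributed by its other slots. Define
\[
g(a)=\E\bigl[(-1)^{y'}(2Q(0\mid x)-1)\bigm|a\bigr]\in[-1,1],\qquad
\hat g(\zeta')=\E_a\bigl[g(a)(-1)^{\langle a,\zeta'\rangle}\bigr],
\]
where the first expectation is over the other slots. Under our conditioning, $g$ is determined by the learner's final state. The average probability that $Q$ gives to the correct label is $(1+\hat g(\zeta))/2$.

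By Parseval's identity, at most four vectors $\zeta'$ have $\hat g(\zeta')\ge1/2$. List them in lexicographic order, and apply Raz's theorem to the four programs that output one entry of the list. It follows that $\hat g(\zeta)<1/2$ with probability $1-o(1)$ as $C\to\infty$. In that case, by Jensen's inequality, the average loss on composites of level $j$ is at least $\log(4/3)$. Therefore
\[
L\ \ge\ \bigl(\tfrac12-o(1)\bigr)\,\kappa\,2^{-3j}\log(4/3),
\]
which completes the proof of Theorem~\ref{thm:hard}. \qed

\end{document}
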